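# Determinate Clauses Are Predictable Only at Constant Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A determinate Horn clause of constant depth can be learned in polynomial time. Cohen [1993] showed that one of logarithmic depth cannot, under cryptographic assumptions, however the hypothesis is represented. We close the gap between these results. Over background theories of arity three, determinate clauses are not polynomially predictable under *any* depth bound that tends to infinity. This remains true if the bound applies to the total number of literals, the examples are uniform, the learner may ask membership queries, and only an inverse polynomial advantage is required. It suffices to assume either that the decisional Diffie–Hellman problem is exponentially hard on some elliptic curves, or that juntas are hard to learn from random examples.

We then determine the cost of each fixed depth. Under a quantitative assumption on noisy parities, predicting clauses of depth $i$ and arity $j\ge3$ takes time $n^{\Theta(j(j-1)^i)}$, so the known algorithm is optimal up to a constant factor in the exponent. Finally, we observe that at arity two, clauses of every depth are predictable.

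## 1 Introduction

In inductive logic programming, a learner receives a background theory and labeled examples, and must find a rule that accounts for the labels. A central positive result of the field concerns *determinate* clauses, in which each new variable has at most one possible binding. Džeroski, Muggleton and Russell [1992] showed that such a clause is learnable in polynomial time when its depth $i$ and the arity $j$ of the theory are constants. The degree of the polynomial, however, grows exponentially with $i$.

Cohen [1993] asked whether the bound on depth can be relaxed. He showed that a determinate clause of depth $d$ can simulate a boolean circuit of depth $d$. By the results of Kearns and Valiant [1994], clauses of depth $\log n$ are therefore hard to predict. This leaves open all depths between constant and logarithmic.

Later results on boolean functions narrow the gap when they are passed through Cohen's simulation. The smallest depth we know to follow from a standard cryptographic assumption is $O(\log\log\log n)$. It comes from the recent theorem of Vardi [2026] on *juntas*, which are functions of a few unknown variables, and it assumes exponential hardness of learning with errors (LWE). This route has a limit. Small juntas are easy to learn with membership queries. Indeed, under the uniform distribution, queries suffice to learn every clause of depth $\log\log n$ over Cohen's background theory (Section 3.5).

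In this paper we show that hardness begins as soon as the depth is unbounded, with or without queries. The idea is to let variables range over words of $\Theta(\log n)$ bits. A theory of size $n$ can tabulate any operation on two such words, so that one literal does the work of a large circuit. We construct, for each $a$, a function that looks random to algorithms running in time $n^a$ and is evaluated by a *constant* number of lookups in public tables. Its key is hidden in the choice of predicate symbols.

Section 3 proves this main result. Section 4 gives matching upper and lower bounds on the exponent of the running time at each fixed depth and arity. Section 5 treats arity two and completes the classification. Section 6 compares our results with earlier work.

Our assumptions are quantitative, and are not known to follow from Cohen's. Our background theories also grow with $n$, whereas his has eleven facts. Section 3.5 explains why a theorem like ours needs both features in some form.

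## 2 Preliminaries

### 2.1 Determinate clauses

A *background theory* $K$ is a finite set of ground facts. Its *arity* is the largest arity of a fact. We consider clauses $A\leftarrow B_1\wedge\dots\wedge B_\ell$ in which all arguments are variables, and the predicate of $A$ occurs neither in the body nor in $K$. The *length* of the clause is $\ell$. An *instance* is a ground atom with the predicate of $A$. The clause *covers* an instance $e$ if some substitution maps $A$ to $e$ and every $B_h$ into $K$.

A variable of $B_h$ is an *input* variable if it occurs earlier in the clause, and an *output* variable otherwise. The clause is *determinate* if, for each $h$, every substitution that maps $A$ to an instance and $B_1,\dots,B_{h-1}$ into $K$ has at most one extension to the output variables of $B_h$ that maps $B_h$ into $K$.

Head variables have *depth* zero. An output variable has depth one more than the deepest input variable of its literal, or depth one if there is none. The depth of a clause is the largest depth of a variable, and never exceeds the length. A determinate clause of depth at most $i$, over a theory of arity at most $j$, is *$ij$-determinate* [Muggleton and Feng, 1992].

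### 2.2 Learning models

A learning problem has *size* $n$ if the arity of the head, the number of facts and the length of the target clause are all at most $n$. In our lower bounds the head has arity exactly $n$. A depth bound $d(n)$ may thus also be read, as in Cohen's paper, as a function of the size of an example.

The learner is given $n$ and $K$. It draws labeled instances from an unknown distribution and outputs a hypothesis in any representation. Its *time* includes both training and one evaluation of the hypothesis. A class is *polynomially predictable* [Pitt and Warmuth, 1990] if one learner, for every theory, target and distribution, achieves error at most $\epsilon$ with probability at least $1-\delta$ in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.

A learner has *advantage* $\Delta$ if, on every problem under consideration, it labels a fresh random instance correctly with overall probability at least $\frac12+\Delta$. Taking $\epsilon=\delta=1/10$ gives advantage $3/10$. A *membership query* asks, during training, for the label of an instance of the learner's choice. In our lower bounds the instances are the atoms whose arguments are constants of $K$, and *uniform* refers to this set.

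Algorithms are probabilistic random-access machines. We clock a learner so that it obeys its time bound even on data that fit no clause. Logarithms are to base two.

### 2.3 Assumptions

No result below needs more than one of the following assumptions. The first is of the kind used by Zhandry [2016]. The best known attacks on suitable curves take time about $\sqrt q$; see Galbraith and Gaudry [2016].

**Assumption 1 (Exponential Diffie–Hellman)** *There is a $\gamma>0$ such that for every large $m$ there are a prime $3<p<2^m$, an elliptic curve over $\mathbb F_p$, and a point $g$ on it of prime order $q\ge2^{\gamma m}$, with the following property. For uniform $u,v,z\in\mathbb Z_q$, no circuit of size $2^{\gamma m}$ distinguishes $(ug,vg,uvg)$ from $(ug,vg,zg)$ with gap $2^{-\gamma m}$ or more.*

Here the *gap* is the absolute difference between the two acceptance probabilities.

A *$k$-junta* is a function on $\{0,1\}^M$ that depends on at most $k$ coordinates. The known algorithms for learning one from random examples take time $M^{\Omega(k)}$ [Mossel *et al.*, 2004; Valiant, 2015].

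**Assumption 2 (Juntas)** *For every $c$ there is a $k$ such that no $O(M^c)$-time algorithm identifies every $k$-junta from uniform examples with probability $2/3$.*

In the *$(k,\eta)$-parity problem* there is a hidden set $S$ of $k$ coordinates. A sample is a uniform $x\in\{0,1\}^M$ together with the bit $\bigoplus_{v\in S}x_v$, flipped independently with probability $\eta$. The task is to find $S$ with probability $2/3$.

**Assumption 3 (Noisy parities)** *For every $c$ there are constants $k$ and $\eta<1/2$ such that the $(k,\eta)$-parity problem cannot be solved in time $O(M^c)$.*

**Assumption 4 (Noisy parities, quantitative form)** *There is an $\alpha>0$ such that, for every large $k$ and every constant $0<\eta<1/2$, the $(k,\eta)$-parity problem cannot be solved in time $O(M^{\alpha k})$.*

Learning juntas reduces to learning noisy parities [Feldman *et al.*, 2009], so Assumption 3 is the weakest of the last three. The known algorithms have exponent $\Omega(k)$ however small the constant $\eta$ is [Grigorescu *et al.*, 2011; Valiant, 2015].

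## 3 Determinate clauses of unbounded depth are not predictable

Our main result is the following.

**Theorem 1** *Suppose that Assumption 1 or Assumption 2 holds. Then for every integer $a\ge1$ there is a constant $\ell$ such that no algorithm running in time $n^a$ predicts determinate clauses of length at most $\ell$, over theories of arity three, with advantage $n^{-a}$ for all large $n$. This holds even under the uniform distribution and with membership queries.*

A function that tends to infinity eventually exceeds each constant $\ell$, which gives the following corollary.

**Corollary 1** *Under either assumption, if $d(n)\to\infty$, then determinate clauses of depth and length at most $d(n)$ over theories of arity three are not polynomially predictable. This holds even under the uniform distribution and with membership queries.*

Cohen [1993] also proves that clauses of constant length or constant *locality* are learnable. Locality is at most length, so the corollary shows that neither of these constants can be replaced by a growing function.

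The proof has three parts. We first translate computations on words into clauses. We then show that a learner for short clauses breaks every pseudorandom source of a certain kind. Finally, we obtain such sources from each assumption.

Throughout this section, $W=\{0,1\}^w$ is the set of *words* and $N=2^w$. We identify $W$ with $\{0,\dots,N-1\}$. Hidden constants, and the meaning of "large $w$", may depend on every parameter other than $w$. Exponents of $N$ are tracked explicitly.

### 3.1 Word circuits

A *word circuit* is a circuit whose wires carry words. Each gate is an arbitrary function $W\times W\to W$, specified by its table.

Consider a family of maps between tuples of words, indexed by $w$ and possibly by a public parameter. We call it *short* if it is computed by word circuits with a bounded number of gates, and these circuits and their tables can be written down from the parameter in time $O(N^3)$. A composition of boundedly many short maps is short.

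**Lemma 1** *Let a word circuit with $L$ gates have inputs $s\in W^k$ and $x\in W^t$, where $t\ge1$. There is a theory of arity three, with constants $W$ and at most $(L+2)N^2$ facts, having the following property. For every $s$ and every $n\ge t$, some determinate clause of length $k+L+1$ covers $\mathit{target}(x_1,\dots,x_n)$ exactly when the last gate has an odd value on input $(s,x_1,\dots,x_t)$.*

**Proof:** Let $f_h$ be the function at gate $h$, with the gates in topological order. For all $u,v\in W$, the theory contains $\mathit{gate}_h(u,v,f_h(u,v))$ and $\mathit{const}_v(u,v)$. It also contains $\mathit{odd}(v)$ for each odd $v$. The clause is

$$\mathit{target}(X_1,\dots,X_n)\leftarrow\bigwedge_{h=1}^k \mathit{const}_{s_h}(X_1,S_h)\ \wedge\ \bigwedge_{h=1}^L \mathit{gate}_h(U_h,V_h,Y_h)\ \wedge\ \mathit{odd}(Y_L),$$

where $U_h$ and $V_h$ stand for the variables on the wires entering gate $h$. Each output variable has exactly one binding, namely the value on its wire. ■

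The theory does not depend on $s$. This will allow $s$ to serve as a secret key.

### 3.2 From a learner to a distinguisher

**Definition 1 (Source)** *A source consists of constants $k$, $k'$ and $\beta>0$ and, for each large $w$,*

- *a distribution of public parameters $\pi$;*
- *a map $F_\pi:W^k\times W\to W^{k'}$, these maps forming a short family;*
- *a distribution $\mathcal Y$ on $W^{k'}$ in which no point has probability above $N^{-\beta}$.*

*The* real experiment *outputs $(\pi,y_0,\dots,y_{N-1})$, where $y_x=F_\pi(s,x)$ for a single uniform $s\in W^k$. The* ideal experiment *instead draws the $y_x$ from $\mathcal Y$, independently of each other and of $\pi$. The source is* $c$-broken *if an algorithm running in time $N^c$ distinguishes the two experiments with gap at least $N^{-c}$ for all large $w$.*

A source expands a few words into $N$ values. We use it in the tree construction of Goldreich, Goldwasser and Micali [1986]. Each node will have $\Omega(N)$ children, so a constant number of levels suffices. In the next lemma it is essential that the exponent $6a+1$ does not depend on the source.

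**Lemma 2** *Fix $a\ge1$. Suppose that for every $\ell$ there is a learner of the kind excluded by Theorem 1. Then every source is $(6a+1)$-broken.*

**Proof:** Fix a source. Let $r$ be a constant power of two with $r\beta\ge k+12a+4$, and put $B=N/r$.

*Extracting keys.* Let $H$ be a uniform matrix over $\mathbb F_2$ with $kw$ rows and $rk'w$ columns. For $0\le x<B$, define

$$G(s,x)=H\cdot\big(F_\pi(s,rx),\dots,F_\pi(s,rx+r-1)\big)\in W^k .$$

Multiplication by $H$ consists of boundedly many products with $w\times w$ blocks and exclusive-ors of words. Hence $(s,x)\mapsto G(s,x\bmod B)$ is short, with parameter $(\pi,H)$.

Given the output of either experiment, put $z_x=(y_{rx},\dots,y_{rx+r-1})$. In the real experiment, $Hz_x=G(s,x)$. In the ideal experiment the $z_x$ are independent, and no value of $z_x$ has probability above $N^{-r\beta}$.

The leftover hash lemma [Håstad *et al.*, 1999] says that if no value of $z$ has probability above $\rho$, and $H$ is an independent uniform binary matrix with $b$ rows, then $(H,Hz)$ is within statistical distance $\frac12\sqrt{2^b\rho}$ of uniform. Apply it to each of the $B$ blocks in turn. In the ideal experiment, $(H,Hz_0,\dots,Hz_{B-1})$ is then independent of $\pi$, and its distance from uniform is at most

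$$B\cdot N^{(k-r\beta)/2}\le N^{-6a-1}.\tag{1}$$

*The target.* Consider the complete $B$-ary tree of height $t=6a+1$. Give the root a uniform key in $W^k$. If a node has key $s$, give its child number $x$ the key $G(s,x)$. The instance $\mathit{target}(x_1,\dots,x_n)$ follows the path $x_1\bmod B,\dots,x_t\bmod B$. Its label is the lowest bit of the last word of the key at the leaf.

This word is computed by $t$ applications of a short map. By Lemma 1, the labels are therefore those of a determinate clause whose length is at most a constant $\ell$. The theory has $O(N^2)$ facts and depends only on $\pi$ and $H$. Take $n=N^3$, so that the problem has size $n$ for large $w$.

Run the learner for this $\ell$, and test it on a fresh uniform instance. Counting examples, queries and the test, at most $Q=N^{3a}+1$ instances are labeled.

*The hybrids.* For $0\le h\le t$, change the experiment by giving the nodes at level $h$ independent uniform keys and computing deeper keys with $G$. Let $p_h$ be the probability that the test instance is predicted correctly. The learner's guarantee gives $p_0\ge\frac12+N^{-3a}$.

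When $h=t$, the test label is a fresh random bit unless its leaf was reached during training. That event has probability at most $N^{3a}/B^t=r^tN^{-3a-1}$. Thus for large $w$,

$$p_0-p_t\ge\tfrac12N^{-3a}.\tag{2}$$

For $0\le h<t$ and $0\le\nu\le Q$, define a finer experiment $E_{h,\nu}$. Number the nodes at level $h$ in the order in which paths first reach them. The children of the first $\nu$ nodes receive independent uniform keys. Each later node at level $h$ receives a fresh uniform key, from which its children's keys are computed with $G$. All deeper keys are computed with $G$. The success probability is $p_h$ in $E_{h,0}$ and $p_{h+1}$ in $E_{h,Q}$.

*The distinguisher.* On input $(\pi,y_0,\dots,y_{N-1})$, choose $H$ and write down the theory. Choose $h\in\{0,\dots,t-1\}$ and $\nu\in\{1,\dots,Q\}$ uniformly. Simulate $E_{h,\nu}$, generating keys only when they are needed, but give the children of the $\nu$-th node the keys $Hz_0,\dots,Hz_{B-1}$. Accept if the prediction is correct.

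On a real input this is exactly $E_{h,\nu-1}$, with the unknown $s$ as the key of the $\nu$-th node. On an ideal input it is within the distance (1) of $E_{h,\nu}$. Summing over $h$ and $\nu$ and using (2), the gap is at least

$$\frac{N^{-3a}}{2tQ}-N^{-6a-1}\ \ge\ \frac{N^{-6a}}{4t}-N^{-6a-1}\ \ge\ N^{-6a-1}$$

for large $w$. Writing the theory takes time $O(N^3)$, and each instance is generated and labeled in time $N^3w^{O(1)}$. For large $w$ the total is at most $N^{3a+4}\le N^{6a+1}$. ■

### 3.3 Sources from elliptic curves

A source must output a canonical encoding of a curve point, since a redundant encoding could reveal how the point was computed. We use affine coordinates, and so we must invert field elements with a bounded number of gates. A variant of Lehmer's form of the Euclidean algorithm does this.

**Lemma 3** *For fixed $k$, the following are short:*

1. *addition, subtraction, multiplication, comparison and division with remainder, for integers of absolute value below $N^k$;*
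2. *inversion modulo a prime $p<N^k$;*
3. *addition of points in affine coordinates, with a flag for the point at infinity, on an elliptic curve over $\mathbb F_p$, where $3<p<N^k$.*

**Proof:** For part 1, cut the operands into digits of $\lfloor w/4\rfloor$ bits. There are boundedly many digits, so the classical algorithms [Knuth, 1997, Section 4.3.1] take boundedly many elementary steps. Four digits can be packed into one word, so each step takes boundedly many gates. A branch is handled by computing both alternatives and selecting one.

For part 2, let $0<z<p$. We maintain coprime integers $u>v\ge0$ and residues $\bar u,\bar v$ such that $\bar uz\equiv u$ and $\bar vz\equiv v\pmod p$. Initially $(u,v,\bar u,\bar v)=(p,z,0,1)$. Once $v=0$ we have $u=1$, so $\bar u$ is the inverse, and further rounds do nothing.

Put $D=2^{\lfloor w/2\rfloor}$. A round with $v>0$ first computes the word $\theta=\lfloor Nv/u\rfloor$. By Dirichlet's approximation theorem there are coprime integers $\sigma,\tau$ with

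$$0\le\sigma\le\tau,\qquad 1\le\tau\le D,\qquad|\tau\theta/N-\sigma|\le1/D.$$

There are also integers $\sigma',\tau'$ of absolute value at most $D$ with $\sigma\tau'-\sigma'\tau=\pm1$. These four numbers depend only on $\theta$, so they can be read from tables. Exhaustive search fills the tables within the allowed time.

Compute $u'=\tau v-\sigma u$ and $v'=\tau'v-\sigma'u$. The transformation has determinant $\pm1$, so $u'$ and $v'$ are coprime. Moreover,

$$|u'|=u\,|\tau v/u-\sigma|\le u\,(\tau/N+1/D)\le 2u/D .$$

If $u'=0$, the new pair is $(|v'|,0)=(1,0)$. Otherwise it is $(|u'|,\ v'\bmod|u'|)$. In both cases the new entries are integer combinations of $u$ and $v$, with coefficients that can be computed by part 1. Applying the same combinations to $\bar u$ and $\bar v$ modulo $p$ preserves the invariant.

Each round is short. For large $w$, it either reaches $v=0$ or divides $u$ by at least $D/2\ge N^{1/3}$. Hence $3k$ rounds suffice.

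Part 3 follows because the chord-and-tangent rule uses boundedly many field operations and equality tests. ■

**Lemma 4** *Under Assumption 1, for every integer $c\ge1$ some source is not $c$-broken.*

**Proof:** Let $k_0\ge1/\gamma$ be an integer to be chosen below. Take the curve for $m=k_0w$, and put $k=k_0+c+2$. The parameter $\pi$ consists of the curve and independent uniform points $g_0,\dots,g_{N-1}$ of the group generated by $g$. Read $s\in W^k$ as the integer $\sum_{h=0}^{k-1}s_hN^h$, and define

$$F_\pi(s,x)=s\,g_x=\sum_{h=0}^{k-1}(s_hN^h)\,g_x .$$

Each word of the $h$-th summand is a function of the two words $s_h$ and $x$. It is therefore a single gate, whose table takes time $N^2w^{O(1)}$ to fill. By Lemma 3, $F_\pi$ is short. Let $\mathcal Y$ be uniform on the group. Since $q\ge N$, we may take $\beta=1$.

Suppose that this source is $c$-broken. Because $q<2N^{k_0}$, the residue $s\bmod q$ is within distance $2N^{-c-2}$ of uniform. The gap thus remains at least $N^{-c}/2$ if $s$ is drawn uniformly from $\mathbb Z_q$.

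Given a challenge $(U,V,Z)$, choose a uniform index $x^*$, and set $g_{x^*}=V$ and $y_{x^*}=Z$. For every other $x$, set $g_x=\rho_xg$ with $\rho_x$ uniform in $\mathbb Z_q$. Let $y_x$ be a uniform group element if $x<x^*$, and let $y_x=\rho_xU$ if $x>x^*$. Run the distinguisher on the result.

The two kinds of challenge give adjacent members of a chain of $N+1$ hybrids between the real and ideal experiments. They are therefore distinguished with gap at least $N^{-c-1}/2\ge N^{-c-2}$.

A group operation costs $w^{O(1)}$. So for large $w$ this procedure, with its coins suitably fixed, is a circuit of size at most $N^{c'}$, where $c'\ge c+2$ depends only on $c$. Choosing $k_0\ge c'/\gamma$ gives $2^{\gamma m}\ge N^{c'}$, which contradicts Assumption 1. ■

### 3.4 Sources from juntas

**Lemma 5** *Under Assumption 2, for every integer $c\ge3$ some source is not $c$-broken.*

**Proof:** Each nonconstant $\phi:\{0,1\}^k\to\{0,1\}$ defines a source as follows. The parameter consists of $k$ uniformly random tables $R_1,\dots,R_k:W\times W\to W$, and

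$$F_\pi(s,x)=\phi\big(R_1(x,s_1),\dots,R_k(x,s_k)\big),$$

where $\phi$ is applied separately at each of the $w$ bit positions. This map is short, since bitwise boolean operations are gates. Let $\mathcal Y$ consist of $w$ independent bits, each equal to one with probability $\Pr[\phi=1]$. We may take $\beta=-\log(1-2^{-k})$.

The tables can be read as $Nw$ uniform examples, one for each choice of $x$ and bit position. Each example has $kN$ variables, indexed by pairs $(h,v)$ with $1\le h\le k$ and $v\in W$. The real experiment labels the examples by applying $\phi$ to the variables $(h,s_h)$. The ideal experiment gives them independent labels with the same bias.

Suppose that all these sources are $c$-broken. We show that for every fixed $k_1$, a $k_1$-junta $f$ can be identified in time $O(M^{3c+4})$, contrary to Assumption 2. By adding dummy variables, assume that $M=N=2^w$.

*A test for dependence.* Suppose first that $f$ is nonconstant. Given a nonconstant $\phi$ on $k\le k_1$ bits and a coloring $\chi:W\to\{1,\dots,k\}$, define a test on $Nw$ labeled examples. Choose uniform words $\rho_1,\dots,\rho_k$. In every example, place variable $v$ at position $(\chi(v),v\oplus\rho_{\chi(v)})$, and fill the remaining positions with fresh random bits. Then run the distinguisher for $\phi$. The test takes time $O(N^c)$.

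Call $(\phi,\chi)$ *correct* if $f$ is $\phi$ applied to its relevant variables $v_1,\dots,v_k$, and $\chi(v_h)=h$ for each $h$. For the right $\phi$, a random coloring is correct with probability at least $k^{-k}$. With a correct pair the test produces exactly the real experiment, with $s_h=v_h\oplus\rho_h$. If instead all variables of each example are resampled after its label is computed, the test produces exactly the ideal experiment.

*Finding a relevant variable.* For any pair $(\phi,\chi)$, let $p_v$ be the acceptance probability when the first $v$ variables are resampled after labeling. If the $v$-th variable is irrelevant to $f$, then $p_v=p_{v-1}$, whether or not the pair is correct. If the pair is correct, then $|p_0-p_N|\ge N^{-c}$, so $|p_v-p_{v-1}|\ge N^{-c-1}$ for some $v$.

Estimate each $p_v$ to within $N^{-c-1}/5$, using $O(N^{2c+2}\log N)$ trials. Report the $v$-th variable if the estimates of $p_v$ and $p_{v-1}$ differ by more than $N^{-c-1}/2$. Do this for each of the finitely many $\phi$ and for $O(\log N)$ random colorings. By Hoeffding's inequality, with probability $1-o(1)$ some variable is reported and every reported variable is relevant. The time is $O(N^{3c+3}\log^2N)$.

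*Finding the junta.* We finish as in Mossel *et al.* [2004]. Keep a set $J$ of known relevant variables, initially empty. For each assignment to $J$, we can generate uniform examples of the corresponding restriction of $f$: discard the examples that disagree with the assignment, and resample the variables in $J$. The expected overhead is constant.

A nonconstant restriction takes each value with probability at least $2^{-k_1}$, so $O(\log N)$ examples detect it. If one is found, the procedure above adds a new variable to $J$. After at most $k_1$ additions all restrictions are constant, and their values determine $f$. With probability $1-o(1)$ the whole computation is correct and ends within time $O(N^{3c+4})$. ■

**Proof of Theorem 1:** If the conclusion fails for some $a$, then by Lemma 2 every source is $(6a+1)$-broken. This contradicts Lemma 4 under Assumption 1, and Lemma 5 under Assumption 2. ■

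### 3.5 Discussion

Theorem 1 would be false for Cohen's theory, or for any theory of arity three with constants $\{0,1\}$. In a clause of depth $d\le\log\log n$, each literal is determined by at most $3\cdot2^d\le3\log n$ head arguments; Lemma 6 below makes this precise. Over two constants, the clause is then equivalent to a CNF formula with $O(n^4)$ conjuncts. Jackson [1997] showed that DNF formulas, and hence CNF formulas, are learnable in polynomial time under the uniform distribution with membership queries.

Some assumption about parameterized complexity is also needed, because the conclusion of Theorem 1 implies $\mathrm{W[P]}\ne\mathrm{FPT}$. To see this, note that a body of length $\ell$ has a description of $O(\ell\log n)$ bits. It can be evaluated in polynomial time if we reject whenever a binding is not unique. If $\mathrm{W[P]}=\mathrm{FPT}$, a learner could impose all equalities between head arguments that hold in the positive examples, and then find a consistent body in time $f(\ell)\,n^{O(1)}$. By Occam's razor it would predict with an exponent independent of $\ell$.

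## 4 The cost of a fixed depth

We now ask how the running time must grow with $i$ and $j$. The answer is governed by

$$\lambda=j(j-1)^i,$$

which bounds the number of head arguments that can feed into one literal of an $ij$-determinate clause.

**Theorem 2** *Let $i\ge0$ and $j\ge3$ be constants.*

1. *The $ij$-determinate clauses are polynomially predictable, in time $O(n^{4\lambda+4})$ for fixed $\epsilon$ and $\delta$.*
2. *Under Assumption 4, whenever $\lambda$ is large enough, no algorithm predicts them with advantage $3/10$ in time $n^{\alpha(\lambda-1)-3}$.*

Thus the optimal exponent is $\Theta(\lambda)$, with constants independent of $i$ and $j$. The first part is the method of Džeroski *et al.* [1992] with an explicit count. The reduction behind the second part also gives hardness at every unbounded depth from our weakest learning assumption.

**Theorem 3** *Under Assumption 3, for every $a\ge1$ there is an $\ell$ such that no algorithm running in time $n^a$ predicts determinate clauses of length at most $\ell$, over theories of arity three, with advantage $3/10$.*

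Both theorems concern random examples from an arbitrary distribution, without queries.

### 4.1 The upper bound

We define *terms* and *tests* together.

- A head position is a term of depth zero. Its value on an instance is the argument at that position.
- A test consists of a predicate of $K$ in which each argument is either a term or one of $j$ placeholders. It *holds* on an instance if all its terms are defined, and exactly one assignment to the placeholders that occur in it makes it a fact of $K$.
- A test with a designated placeholder is a term. Its depth is one more than that of the deepest term in the test, or one if there is none. Its value is that of the placeholder if the test holds, and is undefined otherwise.

A clause that uses a predicate absent from $K$ covers nothing. One always-false feature accounts for this case, which we ignore below.

**Lemma 6** *An $ij$-determinate clause is equivalent to a conjunction of equalities between head positions and tests whose terms have depth at most $i$.*

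**Proof:** Repeated head variables give the equalities. Associate each head variable with its first position. Going through the body in order, turn each literal into a test by replacing its input variables with their terms and its output variables with placeholders. Associate each output variable with the resulting term.

If the equalities and tests hold, the values of the terms form a substitution showing that the instance is covered. Conversely, suppose that a substitution $\theta$ shows this. The equalities then hold. Suppose inductively that the terms of a literal's input variables have the values given by $\theta$. Then $\theta$ supplies an assignment to its placeholders, and determinacy makes that assignment unique. So the test holds, and the new terms also agree with $\theta$. ■

**Proof of Theorem 2, part 1:** View a test as a tree. The root has at most $j$ terms as children. Every other node has at most $j-1$, since a compound term contains a placeholder. The number of nodes is therefore at most

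$$1+j\sum_{h=0}^i(j-1)^h\le2\lambda+1.$$

Each node has $O(n)$ possible labels. So there are $T=O(n^{2\lambda+1})$ tests and equalities, and each can be evaluated by boundedly many scans of $K$.

By Lemma 6, the target is a conjunction of these $T$ features. The elimination algorithm of Valiant [1984] keeps the features that are true in all positive examples. It learns such a conjunction from $O((T+\log(1/\delta))/\epsilon)$ examples. For fixed $\epsilon$ and $\delta$, the time is $O(T^2n^2)=O(n^{4\lambda+4})$. ■

### 4.2 The lower bound

One word can hold a coordinate of $\Theta(\log n)$ different parity samples. A short clause can therefore take a majority vote over logarithmically many samples, which is enough to remove the noise.

Fix constants $a\ge1$, $j\ge3$, $k\ge1$, $t\ge1$ and $\eta<1/2$ that satisfy

$$\big(4\eta(1-\eta)\big)^{t/2}\le2^{-(j+1)(a+1)}.\tag{3}$$

For a parity problem on $M$ variables, put $n=t(M+1)$ and $w=\lfloor(\log n)/(j+1)\rfloor$. As before, $N=2^w$. A theory with $O(N^j)$ facts then has at most $n$ facts for large $M$.

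Read an instance with $n$ words as a binary matrix with $tw$ rows and $M+1$ columns, each column occupying $t$ words. For a set $S$ of $k$ of the first $M$ columns, define the concept $C_S$ as follows. Take the exclusive-or of the columns in $S$ and the last column, and accept if more than half of its bits are ones.

**Lemma 7** *If the concepts $C_S$ can be predicted under every distribution with advantage $3/10$ in time $n^a$, then the $(k,\eta)$-parity problem can be solved in time $O(M^{a+3})$.*

**Proof:** To make one example, draw $tw$ parity samples $(x,y)$ and one uniform bit $b$. Form the matrix with rows $(x,y\oplus b)$, and label it $b$.

For the hidden set $S$, the exclusive-or in the definition of $C_S$ is the vector of noise bits, complemented if $b=1$. Thus $C_S$ can disagree with $b$ only if at least half of the noise bits are ones. By the Chernoff bound and (3), this has probability at most

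$$\big(4\eta(1-\eta)\big)^{tw/2}\le N^{-(j+1)(a+1)}=O(n^{-a-1}).$$

Training and one test use at most $n^a+1$ examples. With probability $1-o(1)$, all of them are labeled according to $C_S$. The learner therefore predicts the test bit $b$ with probability at least $0.8-o(1)$.

Now fix a coordinate $v$, and resample $x_v$ in every parity sample before using it. If $v\notin S$, the distribution of the samples is unchanged. If $v\in S$, each sample becomes uniform on $\{0,1\}^{M+1}$. In that case the test matrix is independent of its label, and the success probability is exactly $1/2$.

Hence $O(\log M)$ runs decide whether $v\in S$, with error at most $1/(3M)$. Doing this for every $v$ takes time $O(M^{a+2}\log^2M)$. ■

**Proof of Theorem 2, part 2:** Take $t=1$, $k=\lambda-1$ and $a=\alpha k-3$. For large $\lambda$ we have $a\ge1$, and Assumption 4 applies to $k$. Choose a constant $\eta>0$ small enough to satisfy (3).

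The theory contains $\mathit{xor}(u_1,\dots,u_{j-1},u_1\oplus\dots\oplus u_{j-1})$ for all words $u_1,\dots,u_{j-1}$. It also contains $\mathit{heavy}(u_1,\dots,u_j)$ whenever more than half of the bits of $u_1\oplus\dots\oplus u_j$ are ones. There are at most $2N^j$ facts.

Form $j$ complete $(j-1)$-ary trees of $\mathit{xor}$ literals, each of height $i$, and join their roots with one $\mathit{heavy}$ literal. As the $\lambda=k+1$ leaves, use the head variables for $S$ and for the last column. This clause is $ij$-determinate and defines $C_S$. By Lemma 7, a predictor running in time $n^a$ would solve the $(k,\eta)$-parity problem in time $O(M^{\alpha k})$. ■

**Proof of Theorem 3:** Take $k$ and $\eta$ from Assumption 3 with $c=a+3$. Put $j=3$, and choose $t$ large enough to satisfy (3). Let the theory tabulate the exclusive-or of two words, the number of ones in a word, addition modulo $N$, and the property of exceeding $tw/2$. This takes $O(N^2)$ facts.

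A determinate clause for $C_S$ uses $kt$ literals to combine the columns, $t$ to count ones, $t-1$ to add the counts, and one to compare. No sum overflows, since $tw<N$ for large $M$. The theorem follows from Lemma 7, with $\ell=t(k+2)$. ■

## 5 Arity two is predictable at every depth

The lower bounds above use predicates with at least three arguments. A short argument shows that this cannot be avoided.

**Theorem 4** *Determinate clauses of arbitrary depth over theories of arity at most two are polynomially predictable.*

**Proof:** At arity two, a term has at most one immediate subterm. It thus mentions at most one head position, and a test mentions at most two. Whether a test holds depends only on the arguments at those positions, and all constants absent from $K$ behave alike.

Represent all absent constants by a single new symbol, which leaves at most $2n+1$ symbols. Each test is then a conjunction of features of the form "the symbols at positions $h,h'$ are not the pair $(u,v)$", where $h=h'$ is allowed. There are $O(n^4)$ such features. By Lemma 6, the target is a conjunction of these features and of equalities between the original arguments. The elimination algorithm learns it in polynomial time. ■

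Theorems 1 to 4 together give a complete classification by depth and arity.

**Corollary 2** *Suppose that at least one of Assumptions 1, 2 and 3 holds. Let $j$ be a constant and let $d(n)$ be nondecreasing. Determinate clauses of depth at most $d(n)$ over theories of arity at most $j$ are polynomially predictable if and only if $j\le2$ or $d$ is bounded.*

## 6 Summary and related work

### 6.1 Summary

Table 1 lists the depths at which clauses of arity three are hard to predict. The first four rows come from passing hard boolean functions through Cohen's simulation. The last two rows are new, as is the lower bound that fixes the exponent at $\Theta(j(j-1)^i)$.

| Depth | Assumption | Uniform, with queries | Origin |
|---|---|---|---|
| $O(\log n)$ | factoring | yes | Cohen [1993], with Kharitonov [1993] |
| $O(\log\log n)$ | subexponentially secure pseudorandom functions in $\mathrm{NC}^1$ | yes | scaling down the key |
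| $O(\log\log\log n)$ | exponential LWE | no | Vardi [2026] |
| any $d(n)\to\infty$ | juntas | uniform only | immediate |
| **any $d(n)\to\infty$** | **exponential Diffie–Hellman, or juntas** | **yes** | **Theorem 1** |
| **any $d(n)\to\infty$** | **noisy parities** | no | **Theorem 3** |

Table 1: Hardness of predicting one determinate clause

### 6.2 Related work

Apart from Cohen's paper, the closest work is that of Vardi [2026]. Assuming that LWE in dimension $m$ has no $2^{o(m)}$-time distinguisher, he shows that juntas on $\omega(\log\log n\cdot\log\log\log n)$ variables are hard to learn. His targets add rounded numbers and compare the sum with thresholds. They thus have circuits of depth logarithmic in the number of relevant bits, which gives the third row of the table. His proof tabulates the possible contributions of each block of a secret key. Lemma 4 uses the same device, which for exponentiation goes back at least to Brickell *et al.* [1992]. His tables are part of each example, whereas ours lie in the background theory. There they can be indexed by values that the clause has itself computed, and this is what makes the tree construction possible.

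Daniely and Vardi [2021] use local pseudorandom generators to show that DNF formulas with any unbounded number of terms are hard to learn. We follow their pattern of defeating each polynomial with a suitable constant. Their terms are long, however, so Cohen's simulation does not turn these formulas into shallow determinate clauses. Angluin and Kharitonov [1995] and Kharitonov [1993] established cryptographic hardness in the presence of queries for boolean formulas.

Several other ingredients are borrowed. Pseudorandom functions from the Diffie–Hellman assumption are due to Naor and Reingold [2004], and generators from hard learning problems to Blum *et al.* [1993]. The examples in Lemma 7 are encryptions under noisy parities with a repetition code, as in Gilbert *et al.* [2008]. What is new here is that the whole evaluation takes a constant number of lookups, together with the resulting bounds for clauses.

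Finally, some negative results restrict the form of the hypothesis. Kietz [1993] shows that fitting a single determinate clause of unbounded depth is PSPACE-hard even at arity two. Theorem 4 shows that this obstacle disappears when other hypotheses are allowed. Van Bergerem *et al.* [2022] prove parameterized hardness for learning first-order formulas over a background structure, with formulas as hypotheses.

## 7 Conclusions

Under any one of three familiar assumptions, constant depth is exactly the boundary of polynomial predictability for determinate clauses of arity three or more. Under two of them, the boundary does not move when the clause is short, the examples are uniform and the learner can ask queries. Under Assumption 4, the exponential growth of the exponent with depth is also unavoidable.

Two questions remain open. The first is whether noisy parities alone give hardness under the uniform distribution with queries. The second is whether the exponent $\Theta(j(j-1)^i)$ is still optimal in that setting. The tree in Lemma 2 has height proportional to the exponent it defeats, so a shallower construction would be needed.
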